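\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{A Simpler Proof of the Spectral Representer Theorem:\\
Transferring Operators Between Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the representer theorem of Abernethy, Bach,
Evgeniou and Vert, which reduces the estimation of a compact operator under
a spectral penalty to a problem over matrices. The usual argument first
projects a minimizer onto the span of the data, using the Courant--Fischer
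formula, and then derives the matrix problem by a change of variables. We
replace both stages by one lemma: an operator can be moved between two
samples with the same Gram matrices without increasing the objective. The
lemma needs only the singular value decomposition and the fact that $k-1$
homogeneous linear equations in $k$ unknowns have a nonzero solution.
Applying it in both directions gives the whole theorem, for every loss and
every spectral penalty.
\end{abstract}

\section{Introduction}

In collaborative filtering with attributes, a user $x$ and an object $y$ are
points in two Hilbert spaces, and a rating is modelled as $\inp{x,Fy}$ for a
compact operator $F$. One estimates $F$ by minimizing an empirical risk plus
a penalty on its singular values, such as the trace norm or a bound on the
rank. The spaces may have infinite dimension, so computation requires a
reduction to finitely many unknowns.

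For the Hilbert--Schmidt norm, the classical representer theorem supplies
this reduction \citep{SHS}. \citet{ABEV06} added a rank constraint, and
\citet[Theorem~3]{ABEV} then treated all spectral penalties. Their theorem
makes two assertions. If there is a minimizer, then there is one in the
tensor product of the spans of the observed users and objects. Moreover, its
coefficients are obtained from an explicit matrix problem, built from square
roots of the two Gram matrices. The two assertions are proved one after the
other, by different arguments.

The contribution of this note is a proof in which they are a single step.
The matrix problem does not have to be derived, because it already \emph{is}
the operator problem for a second sample, formed by the rows of the square
roots. The two samples have the same Gram matrices, and this relation is
symmetric. One lemma therefore takes us from operators to matrices and back.
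We prove that lemma from the decomposition that defines the singular values,
and quote no inequality or variational formula for them.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:related}
describes earlier proofs and the ideas that we borrow.
Section~\ref{sec:theorem} states the theorem and explains what has been
simplified. The background is in Appendix~\ref{app:svd}, and the complete
proof is in Appendix~\ref{app:proof}.

\section{Estimating operators under a spectral penalty}\label{sec:setting}

This section recalls the framework of \citet{ABEV}.

\subsection{Samples and empirical risk}

Let $\Xcal$ and $\Ycal$ be real Hilbert spaces, and let
$\Bcal_0(\Ycal,\Xcal)$ be the space of compact operators from $\Ycal$ to
$\Xcal$. A \emph{sample} is a list $(x_i,y_i)_{i=1}^N$ of points of
$\Xcal\times\Ycal$. Its \emph{Gram matrices} are
\[
K_{ij}=\inp{x_i,x_j},\qquad G_{ij}=\inp{y_i,y_j}.
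\]
The $x_i$ span a subspace $\Xcal_N$ of dimension $m_\Xcal$, and the $y_i$
span a subspace $\Ycal_N$ of dimension $m_\Ycal$. We write $x\otimes y$ for
the operator $h\mapsto\inp{y,h}x$, and $\Xcal_N\otimes\Ycal_N$ for the span
of the operators $x\otimes y$ with $x\in\Xcal_N$ and $y\in\Ycal_N$.

Throughout, we fix ratings $t_1,\dots,t_N\in\RR$ and an arbitrary loss
$\ell:\RR^2\to\RR\cup\{+\infty\}$. The empirical risk is
\[
R_N(F)=\frac1N\sum_{i=1}^N\ell\bigl(\inp{x_i,Fy_i},t_i\bigr).
\]

\subsection{Penalty and objective}

Let $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ be the singular values of $F$,
continued by zeros if $F$ has finite rank.

\begin{definition}
A \emph{spectral penalty} is a function
$\Omega(F)=\sum_{k\ge1}s_k(\sigma_k(F))$, where each
$s_k:[0,\infty)\to[0,+\infty]$ is nondecreasing and vanishes at $0$.
\end{definition}

This formula makes sense between any two Hilbert spaces, and in particular
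for matrices. Given $\lambda\ge0$, the problem to be solved is
\begin{equation}\label{eq:operator}
\min_{F\in\Bcal_0(\Ycal,\Xcal)} J(F),\qquad
J(F)=R_N(F)+\lambda\,\Omega(F),
\end{equation}
with the convention $0\cdot\infty=0$. We call $J$ the \emph{objective} of
the sample.

\section{Related approaches}\label{sec:related}

\subsection{Projection followed by a change of variables}
\label{sec:old}

The proof of \citet[Appendix~B]{ABEV} has four steps.
\begin{enumerate}
\item The Courant--Fischer max--min formula, which is quoted, shows that
multiplying on the left by an orthogonal projection does not increase any
singular value.
\item This is applied twice, the second time to an adjoint, to show that
projecting a minimizer on both sides gives a minimizer in
$\Xcal_N\otimes\Ycal_N$.
\item That minimizer is expanded in orthonormal bases, and its singular
values are identified with those of its coefficient matrix $\alpha$.
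\item It is expanded again as $\sum_{ij}\gamma_{ij}\,x_i\otimes y_j$. Given
$K=XX^\top$ and $G=YY^\top$, comparing the expansions yields
$\alpha=X^\top\gamma Y$. The predictions are computed as the diagonal of
$K\gamma G$ and then rewritten in terms of $\alpha$.
\end{enumerate}

The theorem has been extended to tensors by \citet{SDS}, and to positive
semidefinite operators by \citet{WZ} and \citet{MBR}. The last two papers
also locate a minimizer first and reparametrize afterwards. The sequence of
projection, min--max principle and coordinates is still used in a recent
one-sided version \citep[Proposition~7]{MFLR}.

Another line of work characterizes the penalties that admit a representer
theorem by monotonicity conditions \citep{AMP,YCSS,AD}. To use such a
criterion here one must verify its condition for spectral penalties, which
is the task of steps~1 and~2, and then derive the matrix problem.

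\subsection{Ideas used in this note}

Our ingredients are classical. Replacing data points by the rows of a square
root of their Gram matrix is the empirical kernel map \citep{Sch99}.
\citet[Proposition~3]{MBR} write their finite-dimensional problem through
this map, and theirs is the formulation closest to ours. \citet{WKZ} relate
dependence on Gram matrices, orthogonal invariance and representer theorems,
including for outer-product data. The dimension count in our lemma is the one
behind Cauchy's interlacing theorem and the Courant--Fischer formula, and
\citet{IIM} use it to prove interlacing directly. The singular value
inequality that it yields is standard \citep[Chapter~II]{GK}. We claim only
the arrangement of these ideas into one symmetric lemma that contains both
assertions of the theorem.

\section{The representer theorem}\label{sec:theorem}

We first state the result, and then compare its proof with the earlier one.

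\subsection{Statement for general spectral penalties}

The following is Theorem~3 of \citet{ABEV}, written as an equivalence of two
problems. It is proved in Appendix~\ref{app:proof}. No convexity, continuity
or uniqueness is assumed.

\begin{theorem}\label{th:main}
Let $\Omega$ be a spectral penalty. Let $X\in\RR^{N\times m_\Xcal}$ and
$Y\in\RR^{N\times m_\Ycal}$ be any matrices with $K=XX^\top$ and
$G=YY^\top$, and consider the problem
\begin{equation}\label{eq:matrix}
\min_{\alpha\in\RR^{m_\Xcal\times m_\Ycal}}\
\frac1N\sum_{i=1}^N\ell\bigl((X\alpha Y^\top)_{ii},t_i\bigr)
+\lambda\,\Omega(\alpha).
\end{equation}
Problems \eqref{eq:operator} and \eqref{eq:matrix} have the same infimum,
and if one has a solution then so does the other. There are orthonormal
bases $(u_l)$ of $\Xcal_N$ and $(v_m)$ of $\Ycal_N$ such that $\alpha$
solves \eqref{eq:matrix} if and only if
\[
F_\alpha=\sum_{l=1}^{m_\Xcal}\sum_{m=1}^{m_\Ycal}\alpha_{lm}\,u_l\otimes v_m
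\]
solves \eqref{eq:operator}. In particular, if \eqref{eq:operator} has a
solution, then it has one in $\Xcal_N\otimes\Ycal_N$.
\end{theorem}

The bases are those in which the coordinates of $x_i$ and $y_i$ are the
$i$-th rows of $X$ and $Y$. Every pair of orthonormal bases arises in this
way for some $X$ and $Y$.

The condition $\lambda\ge0$ is implicit in the original paper, which writes
$\lambda\in\RR$, and it cannot be dropped. Take $\Xcal=\Ycal=\RR^2$, $N=1$,
$x_1=y_1=e_1$, $t_1=0$ and the square loss. Let $\lambda=-1$ and
$\Omega(F)=\min(\sigma_2(F),1)$. The minimum of $J$ is $-1$, attained at
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, whereas
$J\ge0$ on $\Xcal_N\otimes\Ycal_N$. The example also shows that orthogonal
invariance of the penalty term is not enough for the theorem.

\subsection{What is simplified}

The original proof and ours both use the singular value decomposition, and
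the fact that a Gram matrix determines a family of vectors up to isometry.
Beyond this, the four steps of Section~\ref{sec:old} change as follows.

Steps~1 and~2 become the single line \eqref{eq:chain}, which evaluates a
bilinear form at one pair of vectors. It treats the two sides of the operator
together, without the Courant--Fischer formula, projections or adjoints.
Step~3 disappears, because an inequality suffices and the same lemma gives it
when the samples are exchanged. Step~4 disappears, because the predictions on
the second sample are $(X\alpha Y^\top)_{ii}$ by definition.

One comparison of singular values remains, and it is proved in place. No
proof can avoid establishing it, since the theorem implies the inequality of
steps~1 and~2.

\begin{corollary}
Let $F_0\in\Bcal_0(\Ycal,\Xcal)$, and let $P$ and $Q$ be orthogonal
projections of finite nonzero rank in $\Xcal$ and $\Ycal$. Then
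$\sigma_k(PF_0Q)\le\sigma_k(F_0)$ for all $k$.
\end{corollary}

\begin{proof}
Choose orthonormal bases of the ranges of $P$ and $Q$. Take as sample all
pairs $(u,v)$ of basis vectors, with ratings $\inp{u,F_0v}$, the square loss
and $\lambda=1$. Let $s_k$ be $0$ on $[0,\sigma_k(F_0)]$ and $+\infty$
elsewhere. Then $J\ge0=J(F_0)$, so by Theorem~\ref{th:main} $J$ vanishes at
some element of $\Xcal_N\otimes\Ycal_N$. The only such element with zero risk
is $PF_0Q$. Hence $\Omega(PF_0Q)=0$, which is the claim.
\end{proof}

\section{Conclusions}

The operator problem and the matrix problem are one problem, posed on two
samples with the same Gram matrices. Moving a minimizer to the second sample
solves the matrix problem, and moving it back gives a minimizer in the span
of the data. The argument uses only that the objective is a function of the
predictions and the singular values, nondecreasing in the latter. It
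therefore applies unchanged when the risk and the penalty are not sums.

\appendix

\section{The singular value decomposition}\label{app:svd}

We use one standard result, the one that defines the singular values
\citep[Chapter~II]{GK}. Every compact operator $F:\Ycal\to\Xcal$ is a finite
or countable sum
\begin{equation}\label{eq:svd}
F=\sum_j\sigma_j\,p_j\otimes q_j,\qquad \sigma_1\ge\sigma_2\ge\cdots>0,
\end{equation}
where $(p_j)$ and $(q_j)$ are orthonormal families in $\Xcal$ and $\Ycal$.
The numbers $\sigma_j=\sigma_j(F)$ are the same in every such decomposition.
In finite dimension this says that every bilinear form can be written as
$(x,y)\mapsto\sum_j\sigma_j\inp{p_j,x}\inp{q_j,y}$.

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

Let $(x_i',y_i')_{i=1}^N$ be a second sample, in Hilbert spaces $\Xcal'$ and
$\Ycal'$, with the same Gram matrices $K$ and $G$. Denote its spans by
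$\Xcal'_N$, $\Ycal'_N$ and its objective by $J'$. For all $c\in\RR^N$,
\[
\Bigl\|\sum_i c_ix_i'\Bigr\|^2=c^\top Kc=\Bigl\|\sum_i c_ix_i\Bigr\|^2 .
\]
So $\sum_ic_ix_i'\mapsto\sum_ic_ix_i$ is a well-defined linear isometry $U$
of $\Xcal'_N$ onto $\Xcal_N$. Likewise there is a linear isometry $V$ of
$\Ycal'_N$ onto $\Ycal_N$ with $Vy_i'=y_i$.

\begin{lemma}[Transfer]\label{lem:transfer}
For every $F\in\Bcal_0(\Ycal,\Xcal)$ there is
$F'\in\Xcal'_N\otimes\Ycal'_N$ such that $J'(F')\le J(F)$ and
\begin{equation}\label{eq:transfer}
\inp{x,F'y}=\inp{Ux,FVy}\qquad
\text{for all }x\in\Xcal'_N,\ y\in\Ycal'_N .
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:transfer} is a bilinear form on
finite-dimensional spaces. Write it as
$\sum_{j=1}^r\tau_j\inp{a_j,x}\inp{b_j,y}$, with
$\tau_1\ge\dots\ge\tau_r>0$ and orthonormal families $(a_j)$ in $\Xcal'_N$
and $(b_j)$ in $\Ycal'_N$. Then $F'=\sum_j\tau_j\,a_j\otimes b_j$ satisfies
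\eqref{eq:transfer}, and its nonzero singular values are the $\tau_j$.
Taking $(x,y)=(x_i',y_i')$ shows that $F'$ and $F$ make the same predictions
on their samples, so their risks are equal. Since each $s_k$ is
nondecreasing, it remains to show that $\tau_k\le\sigma_k(F)$ for $k\le r$.

Decompose $F$ as in \eqref{eq:svd}. For $c\in\RR^k$, put
$x=\sum_{j\le k}c_ja_j$ and $y=\sum_{j\le k}c_jb_j$. The conditions
$\inp{q_j,Vy}=0$ for $j<k$ are at most $k-1$ homogeneous linear equations in
$c$, so some unit vector $c$ satisfies them. Then $Ux$ and $Vy$ are unit
vectors, and the Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{eq:chain}
\tau_k\le\sum_{j\le k}\tau_jc_j^2=\inp{Ux,FVy}\le\|FVy\|
=\Bigl(\sum_{j\ge k}\sigma_j^2\inp{q_j,Vy}^2\Bigr)^{1/2}\le\sigma_k(F),
\end{equation}
as required.
\end{proof}

Now let $x_i'\in\RR^{m_\Xcal}$ and $y_i'\in\RR^{m_\Ycal}$ be the $i$-th rows
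of $X$ and $Y$. This sample has Gram matrices $K$ and $G$. Its objective $J'$
is the function minimized in \eqref{eq:matrix}, because
$\inp{x_i',\alpha y_i'}=(X\alpha Y^\top)_{ii}$. Its spans are isometric to
$\Xcal_N$ and $\Ycal_N$, so they are all of $\RR^{m_\Xcal}$ and
$\RR^{m_\Ycal}$. The standard bases thus give orthonormal bases $u_l=Ue_l$
of $\Xcal_N$ and $v_m=Ve_m$ of $\Ycal_N$.

By \eqref{eq:transfer}, the lemma sends an operator $F$ to the matrix $F'$
with entries $\inp{u_l,Fv_m}$. With the samples exchanged, the isometries
become $U^{-1}$ and $V^{-1}$. The lemma then sends a matrix $\alpha$ to the
element of $\Xcal_N\otimes\Ycal_N$ whose coefficient on $u_l\otimes v_m$ is
$\inp{e_l,\alpha e_m}$, that is, to $F_\alpha$. Hence
\[
J'(F')\le J(F)\quad\text{for all }F,\qquad\qquad
J(F_\alpha)\le J'(\alpha)\quad\text{for all }\alpha .
\]
The two infima are therefore equal, and both maps $F\mapsto F'$ and
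$\alpha\mapsto F_\alpha$ send solutions to solutions. Since
$(F_\alpha)'=\alpha$, the matrix $\alpha$ is a solution exactly when
$F_\alpha$ is. This proves Theorem~\ref{th:main}. \qed

\end{document}
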